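\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\phi}}
\allowdisplaybreaks

\begin{document}
\title{Near-Tight Approximation and Learning Guarantees for Small-Cell Caching with Unit-Disk Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how closely polynomial-time algorithms can approach the optimal uncoded cache placement in a small-cell network. The small base stations (SBSs) lie in the plane at arbitrary density, have a common communication distance, and store $S$ equal-size files each. User preferences are arbitrary. Within range, the reward of a hit is a fixed positive, continuous, non-increasing function of distance, such as the delay reduction. Existing guarantees at arbitrary density are $1/2$ and $1-1/e$ of the optimal reward. In the stationary environment with known demand, we obtain the ratio $1-e^{-S}S^S/S!-\epsilon\geq 1-1/\sqrt{2\pi S}-\epsilon$ in polynomial time for every fixed $\epsilon>0$. Conversely, for every $S\geq3$, the ratio $1-c/(\sqrt S\log^{3/2}S)$ is NP-hard to achieve, where $c>0$ does not depend on $S$. Unless P${}={}$NP, the unavoidable loss is therefore $1/\sqrt S$ up to a polylogarithmic factor. In the non-stationary environment, a centralized learner that observes only the files and user locations of cache hits attains the same ratio as our offline algorithm. Its regret over $T$ slots is $\mathcal O(\sqrt T)$ for every fixed sequence of requests and user movements.
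\end{abstract}

\section{Introduction}
Storing files at small base stations (SBSs) shortens downloads and relieves the backhaul. In a dense deployment a user can reach many SBSs, so the caches have to be filled jointly. Shanmugam \emph{et al.} \cite{femto} showed that this placement problem is NP-hard and that it is a submodular maximization under a matroid constraint. The greedy algorithm thus achieves $1/2$ of the optimal reward, and the algorithm of \cite{ccpv} achieves $1-1/e$. For equal link delays and at most $d$ SBSs per user, \cite{femto} also gives the ratio $1-(1-1/d)^d$, which tends to $1-1/e$ in dense networks. With arbitrary coverage sets and user-specific preferences the problem contains welfare maximization with coverage valuations, for which $1-1/e$ cannot be improved unless P${}={}$NP \cite{klmm}.

The same constants appear when demand has to be learned. Xu, Tao and Shen \cite{xts} consider a planar network in which the nearest SBS within range that holds the requested file serves the user. Their agent-based bandit algorithms have logarithmic regret against $1/2$ of the optimum in a stationary environment, with an action space exponential in the number of neighboring SBSs. Their low-complexity and non-stationary algorithms are evaluated by simulation. For adversarial requests that are fully observed, no-regret learning is possible with coded caches \cite{paschos}, while the efficient uncoded policies of \cite{leadcache,mhaisen} guarantee $1-1/e$. None of these ratios uses the fact that the network lies in the plane. Best-response algorithms for planar networks were studied in \cite{ags}, where they converge to equilibria that need not be optimal.

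Geometry is known to help when a single family of disks is to be selected. Weighted unit-disk cover was approximated by dynamic programming over strips in \cite{aemn,em}, and Li and Jin \cite{lijin} obtained an approximation scheme. Geometric maximum coverage has approximation schemes under a cardinality constraint \cite{cdrs}, and ratios $1-1/e+\Omega(1)$ under a budget are given in \cite{bcm}. Caching selects one family of disks for every file, with a separate capacity constraint at every SBS, so these results do not apply to it.

In this paper, we ask whether an efficient algorithm can approach the true optimum in the model of \cite{xts}, however dense the SBSs are. We show that the answer is governed by the cache size $S$. Let
\begin{equation}
\alpha_S=1-\frac{e^{-S}S^S}{S!}\ \geq\ 1-\frac1{\sqrt{2\pi S}}.
\end{equation}
Our results hold for planar networks with a common communication distance and a fixed continuous distance-dependent reward, as specified in Section II.
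\begin{itemize}
\item For known demand and every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\alpha_S-\epsilon$ (Theorem \ref{thm:alg}). We have $\alpha_S>1-1/e$ for all $S\geq2$. For the cache sizes $10$ and $400$ simulated in \cite{xts}, $\alpha_S$ exceeds $0.874$ and $0.98$. The main tool is a sweep of the users in a bounded region that keeps only a constant number of SBSs open at a time, at any density.
\item For every $S\geq 3$, we prove that a loss of order $1/(\sqrt S\log^{3/2}S)$ is unavoidable in polynomial time unless P${}={}$NP (Theorem \ref{thm:hard}). Hence the exponent $1/2$ is optimal, and there is no approximation scheme for fixed $S\geq3$.
\item For unknown demand, we give a centralized polynomial-time learner with ratio $\alpha_S-\epsilon$ and regret $\mathcal O(\sqrt T)$. It needs only the files and user locations of hits, and it allows any fixed sequence of requests and movements (Theorem \ref{thm:online}). The converse extends to learners unless NP${}={}$RP (Corollary \ref{cor}).
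\end{itemize}
The degree of our polynomial running times grows quickly as $\epsilon$ decreases. The results locate the limit of efficient computation, and we do not claim that the algorithms are practical as they stand.

Sections II and III give the model and the problems. Sections IV and V treat the stationary and the non-stationary environment. Section VI concludes, and the proofs are in the appendices.

\emph{Notations}: Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $(\cdot)_+$ for the entrywise positive part, and $[n]=\{1,\dots,n\}$. A point $a$ has coordinates $x(a),y(a)$. Logarithms are natural, and a maximum of rewards over the empty set is $0$.

\section{System Model}
\subsection{Network Model}
There are $M$ SBSs at known points of the plane. Users are points too, and input coordinates are rational. The distance between SBS $m$ and user $u$ is $l_{m,u}$. We scale lengths so that the communication distance is $1$, and say that $m$ \emph{covers} $u$ if $l_{m,u}\leq1$. Any number of SBSs may cover one user.

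\subsection{Cache Model}
The library has $F>S$ files of unit size, which are stored whole. A \emph{placement} is a matrix $\bA\in\{0,1\}^{M\times F}$ with $\sum_f a_{m,f}\leq S$ for every $m$. We call $m$ a \emph{holder} of $f$ if $a_{m,f}=1$.

\subsection{Service Model}
A request is served by the nearest holder that covers the user, and by the core network if there is none. Service by an SBS at distance $l$ earns the reward $\rho(l)$. Throughout, $\rho$ is a fixed function such that
\begin{equation}\label{eq:rho}
\rho\text{ is continuous and non-increasing on }[0,1],\qquad 0<\rho(1)\leq\rho(0)\leq1,\qquad \rho(l)=0\text{ for }l>1 .
\end{equation}
The choice $\rho=1$ on $[0,1]$ counts hits. The model of \cite{xts} is the choice $\rho(l)=1-d(l)/d_0$. Here $d(l)=1/\big(W\log_2(1+Pl^{-\nu}/\sigma_N^2)\big)$ is the transmission delay with bandwidth $W$, power $P$, path loss exponent $\nu$ and noise power $\sigma_N^2$, and $d_0>d(1)$ is the delay of the core network.

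\section{Problem Formulation}
Let $w_{u,f}\geq0$ be the demand of user $u$ for file $f$. The reward of a placement is
\begin{equation}\label{eq:R}
R_{\bw}(\bA)=\sum_{u}\sum_{f}w_{u,f}\max_{m:\,a_{m,f}=1}\rho(l_{m,u}).
\end{equation}
In the stationary environment there are $U$ fixed users, and $w_{u,f}$ is the expected number of requests per slot, a rational number. The problem is
\begin{equation}
\textbf{P1:}\qquad \OPT=\max_{\bA}R_{\bw}(\bA),
\end{equation}
which is problem P3 of \cite{xts}. All our ratios refer to this reward. For the delay-based $\rho$, a ratio $1-\lambda$ implies that the mean delay per request is within $\lambda d_0$ of the minimum.

In the non-stationary environment, slot $t\in[T]$ brings at most $Q$ requests, for arbitrary files and from arbitrary locations. The sequence is fixed in advance and is unknown. Let $R_t(\bA)$ be the reward \eqref{eq:R} on the requests of slot $t$. A controller picks $\bA^t$ before the slot. Afterwards it learns the file and the user location of each request served by an SBS, and nothing about the others. The edge-based algorithm of \cite{xts} also assumes that an SBS knows the location of a user it serves. The problem is
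\begin{equation}
\textbf{P2:}\qquad \text{maximize}\quad \E\sum_{t=1}^T R_t(\bA^t).
\end{equation}

For both problems we quantize the reward. Fix $\epsilon\in(0,1)$ and put $K=\lceil6/\epsilon\rceil$. By \eqref{eq:rho}, there is an integer $J\geq2$ such that $\delta=1/J$ satisfies $\rho(l+\delta)\geq(1-\frac1{2K})\rho(l)$ for $l\leq1-\delta$. Round the values $\rho(j\delta)$, $j\in[J]$, down to multiples of a small enough rational number. Let $g$ take these values on $[0,\delta],(\delta,2\delta],\dots,(1-\delta,1]$, and let $g=0$ beyond $1$. Then $g$ is non-increasing and
\begin{equation}\label{eq:g}
(1-\tfrac1K)\rho\leq g\leq\rho,\qquad g(l+\delta)\geq(1-\tfrac1K)g(l)\quad\text{for }l\leq1-\delta .
\end{equation}
We write $G_{\bw}(\bA)$ for \eqref{eq:R} with $g$ in place of $\rho$. The objects $K$, $J$ and $g$ depend only on $\epsilon$ and $\rho$.

\section{Cache Strategy in Stationary Environment}
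This section treats \textbf{P1}. We first describe the holders of one file by a path in a graph of polynomial size. We then couple the files through a linear program and round it. Finally, we show that the rounding loss is nearly unavoidable.

\subsection{Sweeping the Holders of One File}
Even in a small region, a file may have arbitrarily many holders, each the only one in range of some user. We cannot enumerate such sets. We can instead visit the users one at a time and remember a few \emph{open} holders. The difficulty is that a holder must not be closed and later reopened, since its cache slot would be counted twice. The next lemma provides a suitable order.

\begin{lemma}\label{lem:sweep}
Let $y_0<\dots<y_h$, and let strip $i\in[h]$ be $\{z:y_{i-1}\leq y(z)<y_i\}$. Let $\mathcal H$ be a finite set of SBSs with distinct abscissae. Let $\mathcal V$ be a finite set of users in the strips, where the users of each strip are given in an order of non-decreasing abscissa. Suppose that each $u\in\mathcal V$ has a nearest SBS $n(u)$ in $\mathcal H$ that covers $u$ and lies outside the strip of $u$. Then there are an ordering $u_1,u_2,\dots$ of $\mathcal V$ that extends the given orders, and sets $Z_1,Z_2,\dots\subseteq\mathcal H$, such that
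\begin{enumerate}
\item $|Z_t|\leq3h+1$ for every $t$;
\item some SBS in $Z_t$ covers $u_t$;
\item for each $a\in\mathcal H$, the indices $t$ with $a\in Z_t$ are consecutive.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Sweeping a strip along the envelopes of disks centered outside it is due to \cite{aemn}. The need to synchronize several sweeps also arises in \cite{em,lijin}. In Lemma \ref{lem:sweep}, the Voronoi cells of the holders synchronize all strips without any duplicated or additional holder.

\subsection{Sweep-based Collaborative Caching}
To meet the hypothesis of Lemma \ref{lem:sweep}, we combine the shifting technique of \cite{hm} with a rotation. Choose $K$ rational rotations whose angles are pairwise more than $1/K$ apart modulo $\pi$, and under which distinct SBS locations have distinct abscissae. At most $M^2$ directions are excluded, so they can be found in polynomial time. A \emph{frame} consists of one of these rotations and a shift $s\in\{0,\dots,K-1\}$. In the rotated coordinates, the frame cuts the plane into \emph{blocks}
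\[
[s+Ki,\,s+K(i+1))\times[s+Kj,\,s+K(j+1)),\qquad i,j\in\mathbb Z,
\]
and cuts each block into $h=8K^2$ horizontal strips of height $1/(8K)$. We sort the users of each strip by abscissa. Put $\kappa=3h+1+4K^2J^2$.

For each block that contains users and each file $f$, define an acyclic \emph{sweep graph}.
\begin{itemize}
\item A node is a pair $(\boldsymbol\pi,Z)$. Here $\pi_i$ counts the users of strip $i$ visited so far, and $Z$ is a set of at most $\kappa$ SBSs of the block. The source is $(\mathbf0,\emptyset)$. The sinks are the nodes at which all users have been visited.
\item If $u$ is the next user of strip $i$, then for every such set $Z'$ there is an arc from $(\boldsymbol\pi,Z)$ to the node with $\pi_i$ increased by one and with set $Z'$. This arc has \emph{gain} $w_{u,f}\max_{m\in Z'}g(l_{m,u})$, and it \emph{opens} the SBSs in $Z'\setminus Z$.
\end{itemize}
A sweep graph has at most $(U+1)^h(M+1)^\kappa$ nodes. The linear program of the frame is
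\begin{align}
\textbf{P3:}\quad\max\quad&\text{the sum over all arcs of flow times gain}\nonumber\\
\text{s.t.}\quad&\text{each sweep graph carries a unit flow from its source to its sinks},\nonumber\\
&\text{for each $m$, the total flow on the arcs that open $m$ is at most $S$}.\label{eq:cap}
\end{align}

\begin{lemma}\label{lem:lp}
For some frame, the value of \textbf{P3} is at least $(1-4/K)\max_{\bA}G_{\bw}(\bA)$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{algorithm}
\caption{Sweep-based Collaborative Caching}\label{alg:off}
\begin{algorithmic}[1]
\STATE Solve \textbf{P3} for each of the $K^2$ frames and keep the solution of largest value
\STATE Decompose each unit flow into paths and draw one path per sweep graph, independently
\STATE Credit the gain of each drawn arc to one SBS of $Z'$ that attains it; let $c_{m,f}$ be the total credit of SBS $m$ for file $f$
\STATE At each SBS $m$, store the $S$ files with the largest $c_{m,f}$
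\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:off} rounds \textbf{P3} in the way that is standard for configuration programs \cite{fgms}. The constant $\alpha_S$ is the correlation gap of the uniform matroid \cite{yan}.

\begin{theorem}\label{thm:alg}
Fix $\rho$ satisfying \eqref{eq:rho} and $\epsilon\in(0,1)$. Algorithm \ref{alg:off} can be derandomized so that, for every $S\geq1$ and every instance of \textbf{P1}, its output $\bA$ satisfies
\begin{equation}\label{eq:oracle}
G_{\bw}(\bA)\geq\alpha_S(1-4/K)\max_{\bA'}G_{\bw}(\bA'),\qquad R_{\bw}(\bA)\geq(\alpha_S-\epsilon)\,\OPT .
\end{equation}
The running time is polynomial in the input size, with a degree that depends only on $\epsilon$ and $\rho$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Tradeoff between Cache Size and Approximability}
The loss $1-\alpha_S$ comes from independent rounding, so one may hope to remove it by a better algorithm. The next theorem shows that at most a polylogarithmic factor can be saved.

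\begin{theorem}\label{thm:hard}
Fix $\rho$ satisfying \eqref{eq:rho}. There is $c>0$, depending only on $\rho(1)$, such that for every fixed $S\geq3$ it is NP-hard to approximate \textbf{P1} within the ratio $1-\lambda_S$, where
\[
\lambda_S=\frac{c}{\sqrt S\,\log^{3/2}S}.
\]
This holds even if each user requests one fixed file in every slot.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

The reduction arranges dense clusters of SBSs in a grid. Each file is best stored on one of the two checkerboard patterns of the grid, and so it carries one bit. The capacities impose linear equations on these bits. As in the hardness proof for discrepancy \cite{cnn}, we mix $k=\Theta(S)$ copies of a hard system through a sign matrix, so that a wrong assignment misses a typical capacity by about $\sqrt k$.

The plane creates an additional obstacle. A file may change its bit inside a region and pay only along the boundary of that region. The same competition between boundary cost and bulk fluctuation appears in the Imry--Ma argument for random-field magnets \cite{im}. The next lemma shows that such changes cannot repair the equations cheaply. Its proof is a dyadic argument in the spirit of \cite{akt}.

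\begin{lemma}\label{lem:rigid}
There is an absolute constant $C$ with the following property. Let $k\geq1$, and let $L$ be the least power of two with $L^2\geq200k$. Then there are vectors $\bs_v\in\{\pm1\}^k$, $v\in[L]^2$, such that every map $\by:[L]^2\to\{-3,\dots,3\}^k$ with $\langle\bs_v,\by(v)\rangle=0$ for all $v$ satisfies
\begin{equation}\label{eq:rigid}
\frac1{kL^2}\sum_v\|\by(v)\|_0\leq C\Big(\sqrt\tau+\tau\log^{3/2}(2k)\Big),\qquad \tau=\frac{V(\by)}{\sqrt k\,L^2}.
\end{equation}
Here $V(\by)$ is the sum of $\|\by(v)-\by(v')\|_0$ over the edges $\{v,v'\}$ of the grid $[L]^2$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

High density is needed in Theorem \ref{thm:hard}. If each unit square contains at most $b$ SBSs, an axis-parallel block can be solved exactly by a dynamic program over the files that records the loads of its at most $bK^2$ caches. Shifting then gives an approximation scheme whose time is exponential in $b$. Theorem \ref{thm:alg} has no such dependence on the density.

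\section{Cache Strategy in Non-Stationary Environment}
This section treats \textbf{P2}. We write the reward as a linear function in polynomial dimension, and then use Algorithm \ref{alg:off} inside an online gradient method.

\subsection{Linear Form of the Reward}
Draw the circles of radii $\delta,2\delta,\dots,1$ around all SBSs. Their arrangement has $\mathcal O(J^2M^2)$ faces, counting cells, arcs and vertices. Every function $u\mapsto g(l_{m,u})$ is constant on each face. We pick one representative user in each face that some SBS covers. Representatives with algebraic coordinates of bounded degree can be computed in polynomial time \cite{bpr}. Algorithm \ref{alg:off} uses user locations only in comparisons, so it accepts these points.

Let $N=\mathcal O(J^2M^2F)$ be the number of pairs $(u,f)$ of a representative and a file. Let $w^t_{u,f}$ count the requests for $f$ from the face of $u$ in slot $t$. Define $\bz(\bA)\in[0,1]^N$ by $z_{u,f}(\bA)=\max_{m:a_{m,f}=1}g(l_{m,u})$. Then $G_{\bw}(\bA)=\langle\bw,\bz(\bA)\rangle$, and \eqref{eq:g} gives
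\begin{equation}\label{eq:lin}
(1-1/K)R_t(\bA)\leq\langle\bw^t,\bz(\bA)\rangle\leq R_t(\bA).
\end{equation}

\subsection{Sweep-based Collaborative Learning}
Algorithm \ref{alg:on} keeps a vector $\bt^t$ and a distribution $\mu$ over placements, whose mean $\bar\bz=\E_{\bA\sim\mu}\bz(\bA)$ dominates $\bt^t$. It is online gradient ascent \cite{zink} with the approximate projection of Kakade, Kalai and Ligett \cite{kkl}. It explores at the constant rate $1/K$, and the cost of this is absorbed in $\epsilon$.

\begin{algorithm}
\caption{Sweep-based Collaborative Learning}\label{alg:on}
\begin{algorithmic}[1]
\STATE Set $\bt^1=\mathbf0$ and let $\mu$ be concentrated on the empty placement
\FOR{$t=1,\dots,T$}
\STATE With probability $1/K$, store one uniformly random set of $S$ files at all SBSs; set $\hat w^t_{u,f}=(KF/S)w^t_{u,f}$ for these files and $\hat w^t_{u,f}=0$ for the others
\STATE Otherwise, draw $\bA^t$ from $\mu$ and set $\hat\bw^t=\mathbf0$
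\STATE Set $\bp=\bt^t+\eta\hat\bw^t$
\LOOP
\STATE Set $\bv=(\bp-\bar\bz)_+$, and let $\bA$ be the output of the derandomized Algorithm \ref{alg:off} on the demand $\bv$
\STATE If $\langle\bv,\bz(\bA)-\bar\bz\rangle\leq1/T$, leave the loop
\STATE Scale $\mu$ by $1-1/(NT)$, add the mass $1/(NT)$ at $\bA$, and update $\bar\bz$
\ENDLOOP
\STATE Set $\bt^{t+1}=\bp-\bv$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In an exploration slot, every request for a chosen file from a covered location is a hit. Hence $\hat\bw^t$ can be computed from the feedback.

\begin{theorem}\label{thm:online}
Fix $\rho$ satisfying \eqref{eq:rho} and $\epsilon\in(0,1)$, and let $T$, $Q$ and $B\in[T]$ be given. For a suitable step size $\eta$, Algorithm \ref{alg:on} runs in time polynomial in $T$ and the input size. For every request sequence of \textbf{P2}, and every sequence of placements $\bA^1_*,\dots,\bA^T_*$ that changes at most $B-1$ times,
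\[
\E\sum_{t=1}^TR_t(\bA^t)\ \geq\ (\alpha_S-\epsilon)\sum_{t=1}^TR_t(\bA^t_*)-\mathcal O\Big(QMF\sqrt{BT/S}\Big).
\]
The hidden constant and the degree of the polynomial depend only on $\epsilon$ and $\rho$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\rho$ satisfying \eqref{eq:rho}, $S\geq3$ and $a>0$. Unless NP${}={}$RP, no learner running in time $\mathrm{poly}(n,T)$ earns an expected reward of at least $(1-\lambda_S/2)\,T\cdot\OPT-\mathrm{poly}(n)T^{1-a}$ on all stationary instances of size $n$ and all horizons $T$.
\end{corollary}
\begin{proof}
See Appendix F for both statements.
\end{proof}

\section{Conclusion}
We studied uncoded caching in planar networks with a common communication distance, arbitrary density and arbitrary preferences. Unless P${}={}$NP, the infimum of the fractions of reward lost by polynomial-time algorithms lies between $c/(\sqrt S\log^{3/2}S)$ and $1/\sqrt{2\pi S}$ for every $S\geq3$. The upper bound also holds for centralized learning from hits under non-stationary demand. We leave open the remaining factor $\log^{3/2}S$, the case of unequal communication distances, and the design of practical algorithms with the same ratio.

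\appendices
\section{Proof of Lemma \ref{lem:sweep}}
For $a\in\mathcal H$, let
\[
C_a=\{z:\ \|z-a\|\leq1,\ \ \|z-a\|\leq\|z-b\|\text{ for all }b\in\mathcal H\}.
\]
This set is convex and contains $a$, and $u\in C_{n(u)}$ for every user $u$. If $z\in C_a$ and $z'\in C_{a'}$, adding $\|z-a\|^2\leq\|z-a'\|^2$ and $\|z'-a'\|^2\leq\|z'-a\|^2$ gives $\langle z'-z,a'-a\rangle\geq0$. Therefore
\begin{equation}\label{eq:mono}
x(a)<x(a')\ \text{ and }\ \big(y(z')-y(z)\big)\big(y(a')-y(a)\big)\leq0\quad\Longrightarrow\quad x(z)\leq x(z').
\end{equation}
For $i=0,\dots,h$, call $\{y=y_i\}$ \emph{line $i$}. Create a \emph{token} $(i,a)$ whenever $C_a$ meets line $i$. By convexity, the lines on which $a$ has a token are consecutive. We will order all tokens and users together. In Steps 1--3, strip $i$ is fixed.

\emph{Step 1: walls.} Call $a$ a \emph{wall} if it has tokens on both lines $i-1$ and $i$. Let $c_1,\dots,c_r$ be the walls from left to right. Choose $z_j\in C_{c_j}$ on line $i$ if $y(c_j)\leq(y_{i-1}+y_i)/2$, and on line $i-1$ otherwise. Put $\xi_j=x(z_j)$. By \eqref{eq:mono}, $\xi_1\leq\dots\leq\xi_r$. Since $z_j$ is on the line farther from $c_j$, the wall $c_j$ covers every point of the strip with abscissa $\xi_j$.

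Put $\xi_0=x(c_0)=-\infty$ and $\xi_{r+1}=x(c_{r+1})=+\infty$. For $0\leq j\leq r$, let \emph{section $j$} consist of the users of the strip with $\xi_j\leq x(u)<\xi_{j+1}$, and of the tokens $(i-1,a)$ and $(i,a)$ with $x(c_j)<x(a)<x(c_{j+1})$.

Let $u$ be a user of section $j$. We claim that $c_j$ covers $u$ if $x(n(u))\leq x(c_j)$. This is clear if $n(u)=c_j$. Otherwise, take $z\in C_{c_j}$ at height $y(u)$, which exists by convexity. By \eqref{eq:mono}, $x(u)\leq x(z)$. So $u$ lies on the segment from $(\xi_j,y(u))$ to $z$, and $c_j$ covers both ends of this segment. This proves the claim. In the same way, $c_{j+1}$ covers $u$ if $x(n(u))\geq x(c_{j+1})$.

\emph{Step 2: the other users.} Each remaining user of section $j$ has $x(c_j)<x(n(u))<x(c_{j+1})$. Call it \emph{low} if $y(n(u))<y_{i-1}$ and \emph{high} if $y(n(u))\geq y_i$. By hypothesis, one of the two holds.

Let $\mathcal H^-$ be the set of SBSs $a$ with $y(a)<y_{i-1}$ that have a token $(i-1,a)$ in the section. For a low user $u$, the segment from $n(u)$ to $u$ lies in $C_{n(u)}$ and meets line $i-1$. Hence $n(u)\in\mathcal H^-$. Define
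\[
\psi_a(x)=y(a)+\sqrt{1-(x-x(a))^2},
\]
with $\psi_a(x)=-\infty$ if $|x-x(a)|>1$. Let $\varphi(u)$ be the leftmost maximizer of $\psi_a(x(u))$ over $a\in\mathcal H^-$. It covers $u$, because
\[
y(\varphi(u))<y(u)\leq\psi_{n(u)}(x(u))\leq\psi_{\varphi(u)}(x(u)).
\]

The abscissa of $\varphi(u)$ is non-decreasing along the low users of the section. Users with equal abscissae get the same SBS, so suppose that $x(u)<x(u')$, $\varphi(u)=a'$, $\varphi(u')=a$ and $x(a)<x(a')$. The numbers $x(u)-x(a)$ and $x(u')-x(a')$ lie strictly between $x(u)-x(a')$ and $x(u')-x(a)$, and the two pairs have the same sum. Strict concavity of $\sqrt{1-x^2}$ gives
\[
\psi_a(x(u))+\psi_{a'}(x(u'))>\psi_{a'}(x(u))+\psi_a(x(u')),
\]
which contradicts the choice of $a$ and $a'$. By reflection, each high user $u$ gets a covering SBS $\varphi(u)$ with a token $(i,\varphi(u))$ in the section, again with non-decreasing abscissa.

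\emph{Step 3: ordering one strip.} List section $0$, then the tokens $(i-1,c_1),(i,c_1)$, then section $1$, then $(i-1,c_2),(i,c_2)$, and so on. Inside a section, list the users in their given order. Just before a low user $u$, insert from left to right all unlisted tokens $(i-1,a)$ of the section with $x(a)\leq x(\varphi(u))$. Do the same with line $i$ before each high user. At the end of the section, list its remaining tokens from left to right.

Call this order $\Pi_i$. It extends the given order of the users, and it lists the tokens of each of the two lines from left to right. By Step 2, the last token of line $i-1$ before a low user $u$ is $(i-1,\varphi(u))$. Likewise, the last token of line $i$ before a high user $u$ is $(i,\varphi(u))$.

\emph{Step 4: joining the strips.} Two finite linear orders that agree on their common elements have a common extension: merge them gap by gap between the common elements. The order $\Pi_{i+1}$ shares only the tokens of line $i$ with $\Pi_1,\dots,\Pi_i$, and it orders them as $\Pi_i$ does. By induction, one linear order $\Pi$ extends all $\Pi_i$. We regard $\Pi$ as time.

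Line $i$ \emph{keeps} $a$ from the token $(i,a)$ until just before the next token of line $i$, or until the end if there is none. Strip $i$ keeps its wall $c_j$ from the token $(i,c_{j-1})$ until just before $(i,c_{j+1})$. This period starts at the beginning if $j=1$, and lasts until the end if $j=r$. Let $u_1,u_2,\dots$ be the users in the order $\Pi$, and let $Z_t$ be the set of SBSs kept at $u_t$.

At any time, each line keeps at most one SBS and each strip keeps at most two. This proves 1). At a user $u$ of section $j$, the strip keeps those of $c_j,c_{j+1}$ that exist. If $u$ is low or high, a line keeps $\varphi(u)$. This proves 2). Finally, $a$ is a wall of strip $i$ exactly when it has tokens on lines $i-1$ and $i$, and then the period in which strip $i$ keeps $a$ contains both tokens. Since the tokens of $a$ are on consecutive lines, all periods in which $a$ is kept join into one interval. This proves 3).\hfill$\square$

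\section{Proof of Lemma \ref{lem:lp}}
Let $\bA^*$ maximize $G_{\bw}$. We may assume that no two SBSs at the same location hold the same file. For each pair $(u,f)$ served under $\bA^*$, fix a nearest holder $m(u,f)$, and let $l(u,f)\leq1$ be its distance from $u$. The pair is \emph{bad} for a frame if $u$ and $m(u,f)$ lie in different blocks, or if they lie in the same strip and $l(u,f)>1/2$. Otherwise it is \emph{good}.

For each rotation, at most one shift separates the two points in each coordinate. If they share a strip and $l(u,f)>1/2$, their segment makes an angle less than $\arcsin\frac1{4K}<\frac1{2K}$ with the horizontal axis. This happens for at most one rotation. So each pair is bad for at most a fraction $3/K$ of the frames. Fix a frame in which the good pairs contribute at least $(1-3/K)G_{\bw}(\bA^*)$.

Fix a block and a file $f$, and let $\mathcal H$ be the set of holders of $f$ in the block. Cut the block into $4K^2J^2$ squares of side $\delta/2$. Form $\mathcal N\subseteq\mathcal H$ by taking one holder from each square that has one. Every member of $\mathcal H$ is within distance $\delta$ of $\mathcal N$. Let $\mathcal V$ consist of the users of the block for which $(u,f)$ is good and $l(u,f)>1-\delta$. Since $1-\delta\geq1/2$, Lemma \ref{lem:sweep} applies to $\mathcal H$ and $\mathcal V$ with $n(u)=m(u,f)$.

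Extend the resulting order to all users of the block, respecting the order of each strip. To do so, insert each missing user before the next user of $\mathcal V$ in its strip, and give it the set $Z_t$ of that user. If there is no such user, append it at the end with the empty set. Then add $\mathcal N$ to every set. The sets have size at most $\kappa$, so they define a path of the sweep graph. This path opens only members of $\mathcal H$, and each at most once.

Consider a good pair $(u,f)$ with $u$ in the block, and put $l=l(u,f)$. If $l\leq1-\delta$, some member of $\mathcal N$ is within distance $l+\delta$ of $u$. By \eqref{eq:g}, the arc that visits $u$ gains at least $(1-1/K)w_{u,f}g(l)$. If $l>1-\delta$, the set of $u$ contains an SBS that covers $u$, and the arc gains at least $w_{u,f}g(1)=w_{u,f}g(l)$.

Send one unit along this path for every block and file. Constraint \eqref{eq:cap} holds because $\bA^*$ is a placement. The total gain is at least $(1-1/K)(1-3/K)G_{\bw}(\bA^*)\geq(1-4/K)G_{\bw}(\bA^*)$.\hfill$\square$

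\section{Proof of Theorem \ref{thm:alg}}
We first recall why a sum $X$ of independent Bernoulli variables with $\E X\leq S$ satisfies
\begin{equation}\label{eq:poi}
\E\min(S,X)\geq\alpha_S\,\E X .
\end{equation}
If $\varphi$ is concave on the nonnegative integers and $Y$ is Poisson with mean $p$, then $\E\varphi(Y)\leq\varphi(0)+p(\varphi(1)-\varphi(0))$. So replacing the Bernoulli variables one at a time by Poisson variables of equal means cannot increase $\E\min(S,X)$. Let $Y_s$ be Poisson with mean $s$, and put $\Phi(s)=\E\min(S,Y_s)$. The derivative $\Phi'(s)=\Pr[Y_s\leq S-1]$ is decreasing and $\Phi(0)=0$. Hence $\Phi(s)\geq s\Phi(S)/S$ for $s\leq S$. A telescoping sum gives
\[
\Phi(S)=S-e^{-S}\sum_{j=0}^{S-1}(S-j)\frac{S^j}{j!}=S-\frac{e^{-S}S^S}{(S-1)!}=S\alpha_S,
\]
which proves \eqref{eq:poi}.

For $s\geq0$, let $X_m(s)$ be the number of files with $c_{m,f}>s$. Each pair $(u,f)$ is credited to at most one SBS, and it earns at least its credit if that SBS stores $f$. Therefore
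\begin{equation}\label{eq:credit}
G_{\bw}(\bA)\geq\sum_{m}\sum_fa_{m,f}c_{m,f}=\sum_m\int_0^\infty\min(S,X_m(s))\,ds .
\end{equation}
For fixed $m$, the credits $c_{m,f}$ are independent across files. A credit is positive only if the path for $f$ in the block of $m$ opens $m$. So \eqref{eq:cap} gives $\E X_m(s)\leq S$. By \eqref{eq:poi}, the right side of \eqref{eq:credit} has expectation at least $\alpha_S\sum_{m,f}\E c_{m,f}$, which is $\alpha_S$ times the value of \textbf{P3}.

Each flow decomposes into at most as many paths as its graph has arcs. The credits thus take polynomially many values, and the law of each $X_m(s)$ can be computed by convolution. Hence the expectation of the right side of \eqref{eq:credit} can be computed exactly, also after some paths have been fixed. We fix the paths one at a time without decreasing it. With Lemma \ref{lem:lp}, this gives the first inequality in \eqref{eq:oracle}. By \eqref{eq:g},
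\[
R_{\bw}(\bA)\geq G_{\bw}(\bA)\geq\alpha_S(1-4/K)(1-1/K)\OPT\geq(\alpha_S-\epsilon)\OPT .
\]
Each of the $K^2$ programs involves at most $UF$ sweep graphs. Since $h$ and $\kappa$ depend only on $\epsilon$ and $\rho$, the running time is as claimed.\hfill$\square$

\section{Proof of Lemma \ref{lem:rigid}}
Note that $200k\leq L^2<800k$. The \emph{dyadic squares} are $[L]^2$, its four quadrants, their quadrants, and so on down to single points. There are at most $2L^2<1600k$ of them. We show that independent uniform signs satisfy the following two properties with positive probability, for an absolute constant $C_1$.
\begin{itemize}
\item[(a)] For all $\bz\in\{-3,\dots,3\}^k$, we have $\sum_v|\langle\bs_v,\bz\rangle|\geq\frac3{64}L^2\sqrt{\|\bz\|_0}$.
\item[(b)] For every dyadic square $D$ of side $q$ and all $\bz\in\{-6,\dots,6\}^k$ with $\|\bz\|_0=r$,
\[
\sum_{v\in D}|\langle\bs_v,\bz\rangle|\leq C_1\Big(q^2\sqrt r+qr\sqrt{\log(2k)}\Big).
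\]
\end{itemize}

For (a), fix $\bz\neq\mathbf0$. The variable $\langle\bs_v,\bz\rangle$ has second moment $\|\bz\|^2$ and fourth moment at most $3\|\bz\|^4$. By the Paley--Zygmund inequality, its absolute value is at least $\|\bz\|/2\geq\sqrt{\|\bz\|_0}/2$ with probability at least $3/16$. By the Chernoff bound, this occurs for fewer than $3L^2/32$ points $v$ with probability at most $e^{-3L^2/128}$. So (a) fails with probability at most $7^ke^{-600k/128}<0.1$.

For (b), fix $D$ and $\bz$ with $r\geq1$. The left side is the maximum of $\sum_{v\in D}s_v\langle\bs_v,\bz\rangle$ over $2^{q^2}$ sign patterns $(s_v)$. Each of these is a sum of independent signs whose squared coefficients total at most $36q^2r$. By Hoeffding's inequality, the maximum exceeds $6q\sqrt{2r(q^2+t)}$ with probability at most $e^{-t}$. Take $t=r\log(10^5k^2)$. At most $(12k)^r$ vectors have $r$ nonzero entries, so (b) fails with probability at most
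\[
1600k\sum_{r\geq1}\Big(\frac{12}{10^5k}\Big)^r<0.4 .
\]

Fix signs that satisfy (a) and (b), and let $\by$ be as in the lemma. Write $V=V(\by)$. For each dyadic square $D$, choose a uniform point $v_D\in D$ independently, and put $\by_D=\by(v_D)$. Let $\by_0$ be this vector for $D=[L]^2$. For every other $D$, let $D'$ be its parent and put $r_D=\|\by_{D'}-\by_D\|_0$.

Join two independent uniform points of a square of side $2q$ by a horizontal and then a vertical path. A given horizontal edge is used only if the first point lies in its row, and a given vertical edge only if the second point lies in its column. So each edge is used with probability at most $1/(2q)$. A uniform point of a uniform child is a uniform point of the parent. Applying the triangle inequality along the path, and summing over the four children of every parent, we get
\begin{equation}\label{eq:poinc}
\sum_{D\text{ of side }q}\E r_D\leq\frac{2V}q,\qquad\text{and hence}\qquad\sum_{D\text{ of side }q}\E\sqrt{r_D}\leq\frac Lq\sqrt{\frac{2V}q},
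\end{equation}
where the second bound is the Cauchy--Schwarz inequality over $(L/q)^2$ squares.

Since $\langle\bs_v,\by(v)\rangle=0$, telescoping over the squares that contain $v$ gives
\[
\langle\bs_v,\by_0\rangle=\sum_{D\ni v,\ D\neq[L]^2}\langle\bs_v,\by_{D'}-\by_D\rangle .
\]
Take absolute values, sum over $v$, and apply (a), (b) and \eqref{eq:poinc}:
\[
\frac3{64}L^2\,\E\sqrt{\|\by_0\|_0}\leq C_1\sum_{q=1,2,4,\dots,L/2}\Big(L\sqrt{2qV}+2V\sqrt{\log(2k)}\Big)=\mathcal O\Big(L^{3/2}\sqrt V+V\log^{3/2}(2k)\Big).
\]
As $\|\by_0\|_0\leq k$, we also have $\E\sqrt{\|\by_0\|_0}\geq\sum_v\|\by(v)\|_0/(\sqrt kL^2)$. Divide the displayed bound by $\sqrt kL^2$ and use $V/(Lk)=\tau L/\sqrt k\leq\sqrt{800}\,\tau$. This gives \eqref{eq:rigid}.\hfill$\square$

\section{Proof of Theorem \ref{thm:hard}}
We use the following result \cite{feige}. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For an absolute constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas (the YES case) from formulas in which every assignment falsifies at least a fraction $\gamma$ of the clauses (the NO case).

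\emph{Step 1: equations.} Let the formula have $n$ clauses. Add two slack variables for each clause. Let $\mathcal L$ be the set of literals of all variables, so that $|\mathcal L|=26n/5\leq6n$. Give each literal $j$ its own unknown $x_j\in\{0,1\}$. We impose three kinds of equations.
\begin{itemize}
\item \emph{Pair}: the two literals of a variable sum to $1$.
\item \emph{Clause}: the three literals of a clause and its two slack variables sum to $3$.
\item \emph{Mirror}: the negations of these five literals sum to $2$.
\end{itemize}
In the YES case, the system has a solution. In the NO case, every $\mathbf x\in\{0,1\}^{\mathcal L}$ violates at least $\gamma n/5$ equations. To see this, read an assignment from the positive literals. Each clause that it falsifies has a violated clause equation, or contains a variable with a violated pair equation.

A clause shares variables with at most $12$ others. Color the clauses with $13$ colors so that clauses of the same color share no variable. For $\chi\in[13]$, let $\mathcal E_\chi$ contain the clause and mirror equations of color $\chi$, and the pair equations of all variables that do not occur in them. Let $\mathcal E_{14}$ contain all pair equations. We write an equation as $\sum_{j\in e}x_j=b_e$. Every equation belongs to some $\mathcal E_\chi$. The sets $e\in\mathcal E_\chi$ partition $\mathcal L$, and their right sides sum to $|\mathcal L|/2$. Both $b_e$ and $|e|-b_e$ lie in $\{1,2,3\}$.

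\emph{Step 2: SBSs and files.} Put $k=\lfloor S/3\rfloor$, and take $L$ and $\bs_v$ from Lemma \ref{lem:rigid}. These depend only on $S$. Create a \emph{cluster} at each point of the grid $[14L]\times[L]$. For $v=(v_1,v_2)\in[L]^2$ and $\chi\in[14]$, the cluster at $(14(v_1-1)+\chi,v_2)$ is called $(v,\chi)$. A cluster is even or odd according to the sum of its grid coordinates.

The \emph{main files} are the pairs $(j,i)\in\mathcal L\times[k]$. Cluster $(v,\chi)$ has one SBS for each $e\in\mathcal E_\chi$ and each sign $s\in\{\pm1\}$. Put $I=\{i:\sigma_{v,i}=s\}$. This SBS has the \emph{list} $e\times I$ of main files. Its \emph{quota} is $b_e|I|$ in an even cluster and $(|e|-b_e)|I|$ in an odd cluster. The quota is at most the list size and at most $3k\leq S$. The SBS also gets new \emph{filler} files of its own, whose number is $S$ minus its quota. In every cluster, the lists partition the main files, and the quotas sum to half the number of main files.

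\emph{Step 3: geometry and demand.} Place the cluster centers on a square grid of spacing $1.8$. Let $\zeta\in(0,0.05]$ be a rational number chosen in Step 6. Give the SBSs of a cluster distinct rational unit vectors $\mathbf n$ of polynomial bit size, with both coordinates in $[0.6,0.8]$. If the center is $\mathbf o$, place the SBS at $\mathbf o+\zeta\mathbf n$ and its \emph{private user} at $\mathbf o+(1+\zeta)\mathbf n$.

A private user is at distance exactly $1$ from its own SBS. By the strict triangle inequality, it is farther than $1$ from the other SBSs of the cluster. The point $\mathbf o+\mathbf n$ is at distance at least $\sqrt{1.36}>1+2\zeta$ from all other centers. So only its own SBS covers a private user. Put $H=\lfloor4/\rho(1)\rfloor+1$. The private user has demand $H$ for each listed file and $2H$ for each filler of its SBS.

At the midpoint of each grid edge, place a \emph{link user} with demand $1$ for every main file. It is covered by exactly the SBSs of the two adjacent clusters. Each of its served requests earns between $\rho_-=\rho(0.9+\zeta)$ and $\rho_+=\rho(0.9-\zeta)$. All demands are bounded integers. We may therefore replace each user by co-located users that each request one fixed file. The construction takes polynomial time.

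\emph{Step 4: optimal placements.} Call a placement \emph{normal} if every SBS stores all its fillers and exactly its quota of listed files. Every optimal placement is normal. Indeed, removing one file from one SBS costs the link users at most $4$, and $H\rho(1)>4$. A missing filler can thus be stored with profit, in a free slot or in place of a file that is not one of the fillers of this SBS. If all fillers are present and the quota is not met, a missing listed file can be stored with profit, in a free slot or in place of a file that the private user does not request.

All normal placements earn the same reward $R_{\rm priv}$ from private users. Given a normal placement, define $x_{j,i}(v,\chi)\in\{0,1\}$ as follows. In an even cluster it is $1$ exactly when the cluster stores $(j,i)$. In an odd cluster it is $1$ exactly when the cluster does not. Let $\Delta$ count the pairs of a grid edge and a main file for which these values differ at the two ends.

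The values differ exactly when the file is stored at both ends or at neither. Both ends store half of the main files, so the two cases are equally frequent on every edge. Hence exactly $\Delta/2$ link requests are unserved. If $N_{\rm link}$ is the total link demand, the reward lies between
\begin{equation}\label{eq:range}
R_{\rm priv}+(N_{\rm link}-\Delta/2)\rho_-\qquad\text{and}\qquad R_{\rm priv}+(N_{\rm link}-\Delta/2)\rho_+ .
\end{equation}
In the YES case, take a solution $\mathbf x$ and put $x_{j,i}(v,\chi)=x_j$ everywhere. This meets every quota and has $\Delta=0$. Thus $\OPT\geq R_0:=R_{\rm priv}+N_{\rm link}\rho_-$.

\emph{Step 5: the NO case.} Fix a normal placement. For $\chi\in[14]$ and $e\in\mathcal E_\chi$, define
\[
y^{\chi,e}_i(v)=\sum_{j\in e}x_{j,i}(v,\chi)-b_e\ \in\{-3,\dots,3\}.
\]
In clusters of either parity, the quotas say that these numbers sum to zero over $\{i:\sigma_{v,i}=s\}$ for both signs $s$. Hence $\langle\bs_v,\by^{\chi,e}(v)\rangle=0$, and Lemma \ref{lem:rigid} applies to each $\by^{\chi,e}$. We claim that
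\begin{equation}\label{eq:two}
\sum_{\chi,e}V(\by^{\chi,e})\leq14\Delta,\qquad\sum_{\chi,e}\sum_v\|\by^{\chi,e}(v)\|_0\geq\frac{\gamma nkL^2}5-14\Delta .
\end{equation}
Both bounds use that changing one unknown affects only one equation of $\mathcal E_\chi$. For the first, fix $\chi$. For adjacent $v,v'$, the sum $\sum_e\|\by^{\chi,e}(v)-\by^{\chi,e}(v')\|_0$ is at most the number of differences along the straight grid path from $(v,\chi)$ to $(v',\chi)$. These paths are edge-disjoint, so each $\chi$ contributes at most $\Delta$.

For the second, the vector $(x_{j,i}(v,1))_{j\in\mathcal L}$ violates at least $\gamma n/5$ equations for each $v$ and $i$. For fixed $\chi$, passing from cluster $(v,1)$ to cluster $(v,\chi)$ changes at most $\Delta$ unknowns in total over all $v$ and $i$. It therefore repairs at most $\Delta$ violations of equations in $\mathcal E_\chi$. This proves \eqref{eq:two}.

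The number of pairs $(\chi,e)$ is between $n$ and $42n$. Put $\tau_0=14\Delta/(n\sqrt kL^2)$. Average \eqref{eq:rigid} over these pairs, using \eqref{eq:two} and the concavity of the square root:
\[
\frac\gamma5-\tau_0\leq42\,C\Big(\sqrt{\tau_0}+\tau_0\log^{3/2}(2k)\Big).
\]
It follows that, for an absolute constant $c_1>0$,
\[
\Delta\geq\Delta_0:=\frac{c_1n\sqrt kL^2}{\log^{3/2}(2k)}.
\]

\emph{Step 6: the gap.} The grid has at most $28L^2$ edges, so $N_{\rm link}\leq168nkL^2$. By continuity of $\rho$, we can choose $\zeta$, depending only on $S$ and $\rho$, such that $(\rho_+-\rho_-)N_{\rm link}\leq\rho(1)\Delta_0/4$. In the NO case, \eqref{eq:range} then gives $\OPT\leq R_0-\rho(1)\Delta_0/4$.

There are at most $84nL^2$ SBSs, and each earns at most $2HS$ from its private user. Since $S\leq5k$ and $H\leq5/\rho(1)$, we have $R_0=\mathcal O(nkL^2/\rho(1))$. Also $2k\leq S$. Hence $\OPT\leq(1-2\lambda_S)R_0$ in the NO case, if $c$ is a small enough absolute multiple of $\rho(1)^2$. In the YES case, an algorithm with ratio $1-\lambda_S$ returns a reward of at least $(1-\lambda_S)R_0$. Evaluating its output to a fixed relative precision separates the two cases.\hfill$\square$

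\section{Proofs of Theorem \ref{thm:online} and Corollary \ref{cor}}
\emph{Running time.} We have $\bt^{t+1}=\min(\bp,\bar\bz)$ entrywise. So $\mathbf0\leq\bt^t\leq\bar\bz\leq\mathbf1$ at the start of every slot, and the loop begins with $\|\bv\|\leq\eta\|\hat\bw^t\|\leq\eta KFQ/S$. Put $\omega=1/(NT)$. After an update of $\mu$, the new vector $\bp-\bar\bz$ is entrywise at most the old vector $\bv-\omega(\bz(\bA)-\bar\bz)$. The new value of $\|\bv\|^2$ is therefore at most
\[
\|\bv\|^2-\frac{2\omega}T+\omega^2N=\|\bv\|^2-\frac1{NT^2}.
\]
For the value of $\eta$ chosen below, the loop thus ends after polynomially many iterations. Each iteration adds at most one placement to the support of $\mu$, and $\mathcal O(\log(NT))$ bits to each of its weights.

\emph{Regret.} Let $\beta=\alpha_S(1-4/K)$ and $\bz^t_*=\beta\bz(\bA^t_*)$. When the loop ends, \eqref{eq:oracle} gives
\[
\langle\bv,\bz^t_*\rangle\leq\langle\bv,\bz(\bA)\rangle\leq\langle\bv,\bar\bz\rangle+1/T .
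\]
Since $\langle\bv,\bp-\bar\bz\rangle=\|\bv\|^2$, we get $\langle\bv,\bp-\bz^t_*\rangle\geq\|\bv\|^2-1/T$. Therefore
\begin{align*}
\|\bt^{t+1}-\bz^t_*\|^2&=\|\bp-\bz^t_*\|^2-2\langle\bv,\bp-\bz^t_*\rangle+\|\bv\|^2\leq\|\bp-\bz^t_*\|^2+2/T\\
&=\|\bt^t-\bz^t_*\|^2-2\eta\langle\hat\bw^t,\bz^t_*-\bt^t\rangle+\eta^2\|\hat\bw^t\|^2+2/T .
\end{align*}
Given the past, a file is explored with probability $S/(KF)$. So $\hat\bw^t$ has conditional mean $\bw^t$, and $\E\|\hat\bw^t\|^2\leq KFQ^2/S$. Sum over $t$. The squared distances are at most $N$, and they telescope on each of the at most $B$ intervals on which $\bA^t_*$ is constant. Hence
\[
\E\sum_t\langle\bw^t,\bz^t_*-\bt^t\rangle\leq\frac{BN+2}{2\eta}+\frac{\eta TKFQ^2}{2S}.
\]
Take a rational $\eta$ within a factor of two of $\sqrt{(BN+2)S/(TKFQ^2)}$. The right side is then $\mathcal O(Q\sqrt{BNKFT/S})=\mathcal O(QMF\sqrt{BT/S})$.

With probability $1-1/K$, the learner draws from $\mu$, whose mean dominates $\bt^t$. By \eqref{eq:lin},
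\[
\E R_t(\bA^t)\geq(1-1/K)\,\E\langle\bw^t,\bt^t\rangle,\qquad\langle\bw^t,\bz^t_*\rangle\geq\beta(1-1/K)R_t(\bA^t_*).
\]
Since $\beta(1-1/K)^2\geq\alpha_S(1-6/K)\geq\alpha_S-\epsilon$, Theorem \ref{thm:online} follows.

\emph{Corollary \ref{cor}.} Simulate the learner on the instance of Appendix E, in which every slot has the same requests. Since $\OPT\geq\rho(1)$, a polynomial horizon $T$ makes the regret term at most $\lambda_ST\cdot\OPT/4$. The best placement played then falls short of $\OPT$ by at most $\frac34\lambda_S\OPT$ in expectation. By Markov's inequality, in the YES case its reward is at least $(1-\lambda_S)R_0$ with probability at least $1/4$. In the NO case its reward never exceeds $(1-2\lambda_S)R_0$. This is a polynomial-time test with one-sided error for an NP-hard problem, so NP${}={}$RP.\hfill$\square$

\end{document}
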